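\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asst}{Assumption}
\newtheorem{requirement}{Requirement}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\wh}{\widehat}
\newcommand{\tod}{\rightsquigarrow}

\title{A Short Proof of Asymptotic Linearity for\\ Kernel Measures of Noise Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wornbard, Shen, Meunier and Gretton introduced a one-step estimator of the kernel covariance operator between covariates and regression residuals. Their main theorem states that it is regular, asymptotically linear and asymptotically Gaussian. We give a short proof based on one pointwise identity, which writes each summand of the estimator as its oracle value, a centered term and a quadratic term. The proof does not need the estimated influence function to converge in $L^2$. It therefore removes two of the original hypotheses, uniform consistency of the regression estimator and boundedness of the regression function, and it gives a finite-sample bound. We also derive the efficient influence function from an exact secant identity, without automatic differentiation.
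\end{abstract}

\section{Introduction}

In an additive noise model $Y=m(X)+\epsilon$, the noise is independent of the covariates. Checking this property is a basic step in regression diagnostics and causal discovery \citep{peters}. A convenient measure of its failure is the kernel covariance operator between $X$ and $\epsilon$, whose squared norm is the Hilbert--Schmidt Independence Criterion \citep{gretton}. The noise has to be estimated, however, and this changes the limit law of the statistic even when $m$ is linear \citep{sen}.

\citet{wsmg} handle nonparametric $m$ by debiasing the operator itself. Their main theorem (their Theorem~2) says that the resulting estimator behaves like a sample mean of the efficient influence function (EIF). Their proof, the only one we know, follows the usual scheme for one-step estimators \citep{dml,kennedy,lc}, which is also used for related kernel parameters \citep{jain}. The error is divided into an empirical process term and a drift term, and the estimated summand is expanded once for each. The first expansion proves that the summand converges in $L^2$ (their Lemma~2). The second bounds its bias (their Lemma~3). The first must control a product of two estimation errors in $L^2$, and it does so through uniform consistency of the regression estimator. The EIF is derived beforehand by backpropagation through six primitives from the calculus of \citet{luedtke}, followed by a product rule.

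One expansion is enough. We write the estimated summand as
\[
 \text{oracle summand}\;-\;Z\;+\;R,
\]
where $Z$ has mean zero and $R$ is of second order in the estimation errors. An average of $N$ copies of $R-Z$ has expected norm at most $N^{-1/2}\|Z\|_{L^2}+\|R\|_{L^1}$. The product of the two errors is now measured only in $L^1$, where the Cauchy--Schwarz inequality suffices.

Expanding before taking expectations is a known device. \citet{syrgkanis} uses it for finite-dimensional orthogonal moments; see also \citet{mackey}. It also underlies the analysis of residual products by \citet{shah} and \citet{lundborg}. Syrgkanis's theorem requires bounded gradients and an $n^{-1/4}$ rate for every nuisance, so it does not cover the present estimator, but the device adapts to it.

\textbf{Contributions.}
We prove the main theorem of \citet{wsmg}, including regularity and the cross-fitted version, under weaker hypotheses. The only limit theorems we quote are the central limit theorem and Le Cam's lemmas. An example shows that the $L^2$ convergence used in the original proof can fail under our hypotheses, so that step is absent from our argument in any form.

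The original theorem takes pathwise differentiability of the target as a hypothesis. As a supplement, we verify it directly along all paths on which $Y$ has bounded second moment, and we show that some restriction on paths is necessary. General results deduce differentiability from orthogonality when the nuisances are differentiable along paths and the target is Hellinger--Lipschitz \citep{chen}. Our secant identity needs only convergence of the nuisances in probability.

\textbf{Outline.}
Section~\ref{sec:setup} defines the target, Section~\ref{sec:estimator} states the results, and Section~\ref{sec:discussion} discusses their scope. The proof of the main theorem is Appendix~\ref{app:main}. It does not depend on the derivation of the EIF in Appendix~\ref{app:eif}.

\section{Problem Setup}\label{sec:setup}

An observation is $O=(X,W,Y)$, with $Y\in\R^d$ and law $P_0$ in a model $\mathcal M$. Let $k$ be a measurable kernel on the range of $X$, and $l$ a measurable kernel on $\R^d$. Their reproducing kernel Hilbert spaces $\cH_k,\cH_l$ are separable, with feature maps $\varphi_k,\varphi_l$. We work in the setting of \citet{wsmg}, given by the following two assumptions.

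\begin{asst}[Nested covariates]\label{a:nested}
$X=\pi(W)$ for a fixed measurable map $\pi$.
\end{asst}

\begin{asst}[Bounded kernels]\label{a:bounded}
$\|\varphi_k\|\le\kappa_k$ and $\|\varphi_l\|\le\kappa_l$ everywhere.
\end{asst}

Write $Pf=\int f\,dP$. For $P\in\mathcal M$, put $m_P(W)=\E_P[Y\mid W]$ and $\xi_P=Y-m_P(W)$, and let $\mu_{X,P}=P\varphi_k(X)$ and $\mu_{\xi,P}=P\varphi_l(\xi_P)$. The target is
\[
 \Psi(P)=P\big[\{\varphi_k(X)-\mu_{X,P}\}\otimes\{\varphi_l(\xi_P)-\mu_{\xi,P}\}\big]\in\cH_{kl}:=\cH_k\otimes\cH_l .
\]
A subscript $0$ stands for $P_0$, and $\xi:=\xi_0$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for any other Hilbert norm, and $\|f\|_p=(P_0\|f\|^p)^{1/p}$. An element $v\in\cH_l^d$ acts on $u\in\R^d$ by $vu=\sum_ju_jv_j$, so that $\|vu\|\le\|v\|\,|u|$. The derivative $D\varphi_l=(\partial_j\varphi_l)_{j\le d}$ takes values in $\cH_l^d$.

\section{One-step Estimator}\label{sec:estimator}

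\begin{asst}[Moments and first derivative]\label{a:first}
$\E_0|Y|^2<\infty$, and $\varphi_l$ is continuously differentiable with $\|D\varphi_l\|\le L$.
\end{asst}

Define the following functions of $O$:
\begin{gather*}
 J=D\varphi_l(\xi),\qquad v_0=\E_0[J\mid W],\\
 A=\varphi_k(X)-\mu_{X,0},\qquad M=\varphi_l(\xi)-\mu_{\xi,0}-v_0\xi,\qquad \phi_0=A\otimes M-\Psi_0 .
\end{gather*}
The definitions give
\begin{equation}\label{eq:centered}
 \E_0[J-v_0\mid W]=0,\qquad \E_0[\xi\mid W]=0,\qquad P_0M=0,\qquad P_0A=0 .
\end{equation}
Since $A$ is a function of $W$, the term $A\otimes v_0\xi$ has mean zero, and hence $P_0\phi_0=0$. Also $\|\phi_0\|_2<\infty$, because $\|A\|\le2\kappa_k$ and $\|M\|\le2\kappa_l+L|\xi|$.

\textbf{Intuition about the proof.}
The product $A\otimes M$ involves four unknowns: $m_0$, $v_0$, $\mu_{X,0}$ and $\mu_{\xi,0}$. To first order, errors in them are multiplied by $J-v_0$, $\xi$, $M$ and $A$, respectively. These are exactly the four centered quantities in \eqref{eq:centered}.

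A \emph{path with score $s$} is a family $(P_t)_{0\le t<t_0}$ in $\mathcal M$ that is differentiable in quadratic mean at $P_0$ with score $s$ (Appendix~\ref{app:background}).

\begin{theorem}[Efficient influence function]\label{thm:eif}
Let Assumptions~\ref{a:nested}--\ref{a:first} hold. Along every path with score $s$ and $\limsup_{t\downarrow0}P_t|Y|^2<\infty$,
\begin{equation}\label{eq:derivative}
 t^{-1}\{\Psi(P_t)-\Psi_0\}\longrightarrow P_0(\phi_0s)\quad\text{in }\cH_{kl}.
\end{equation}
In particular, if $\mathcal M$ has tangent space $L^2_0(P_0)$ and $P|Y|^2$ is bounded on a Hellinger neighborhood of $P_0$ in $\mathcal M$, then $\Psi$ is pathwise differentiable at $P_0$ with EIF $\phi_0$.
\end{theorem}

The formula for $\phi_0$ is due to \citet[Theorem~1]{wsmg}. Remark~\ref{rem:paths} explains the moment condition.

\subsection{One-step estimator and asymptotic normality}

Let $O_1,\dots,O_n$ be i.i.d.\ from $P_0$, divided into folds $I_1,I_2$ of size $N=n/2$. Let $\wh m$ and $\wh v$ be any measurable estimators of $m_0$ and $v_0$ computed from $I_2$. This includes the kernel ridge estimator $\wh v$ of \citet{wsmg}. Put $\wh\xi=Y-\wh m(W)$, and let $\wh\mu_X$ and $\wh\mu_\xi$ be the averages of $\varphi_k(X)$ and $\varphi_l(\wh\xi)$ over $I_2$. With $\mathbb P_N$ denoting the average over $I_1$, the estimator is
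\[
 \wh\Psi_n=\mathbb P_N(\wh A\otimes\wh M),\qquad
 \wh A=\varphi_k(X)-\wh\mu_X,\qquad
 \wh M=\varphi_l(\wh\xi)-\wh\mu_\xi-\wh v(W)\wh\xi .
\]
Denote the four estimation errors by
\[
 \delta=\wh m(W)-m_0(W),\qquad \gamma=\wh v(W)-v_0,\qquad a=\wh\mu_X-\mu_{X,0},\qquad b=\wh\mu_\xi-\mu_{\xi,0}.
\]
Norms such as $\|\delta\|_2$ are computed with the data in $I_2$ held fixed.

\begin{asst}[Lipschitz derivative]\label{a:second}
$D\varphi_l$ is $L_2$-Lipschitz.
\end{asst}

\begin{requirement}[Nuisance-level requirements]\label{req}
\leavevmode
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item $\E_0[|\xi|^2\mid W]\le\sigma^2$ almost surely, for a constant $\sigma$.
\item $\|\gamma\|_2=o_p(1)$ and $\|b\|=o_p(1)$.
\item $\|\delta\|_2^2+\|\delta\|_2\|\gamma\|_2=o_p(n^{-1/2})$.
\end{enumerate}
\end{requirement}

\begin{theorem}[Asymptotic linearity, weak convergence and regularity]\label{thm:main}
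Under Assumptions~\ref{a:nested}--\ref{a:second} and Requirement~\ref{req},
\begin{equation}\label{eq:main}
 \sqrt N(\wh\Psi_n-\Psi_0)=\frac1{\sqrt N}\sum_{i\in I_1}\phi_0(O_i)+o_p(1)\tod\mathbb H,
\end{equation}
where $\mathbb H$ is a tight Gaussian element of $\cH_{kl}$ with $\langle\mathbb H,h\rangle\sim\mathcal N(0,P_0\langle\phi_0,h\rangle^2)$ for every $h\in\cH_{kl}$. Moreover, $\wh\Psi_n$ is regular along every path that satisfies \eqref{eq:derivative}: if $t_n=O(n^{-1/2})$, then $\sqrt N\{\wh\Psi_n-\Psi(P_{t_n})\}\tod\mathbb H$ under $P_{t_n}^n$.
\end{theorem}

\textbf{Why does this contain the original theorem?}
Theorem~2 of \citet{wsmg} assumes \eqref{eq:derivative} along all regular submodels, so our last assertion gives its regularity claim. It assumes that $\varphi_l$ is Lipschitz with bounded second derivative, which implies our conditions on $\varphi_l$. Its nuisance requirements amount to Requirement~\ref{req} together with
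\[
 \|m_0\|_\infty<\infty\qquad\text{and}\qquad\|\wh m-m_0\|_\infty=o_p(1).
\]
The first of these, with (A), implies $\E_0|Y|^2<\infty$. Thus all our hypotheses follow from the original ones, and neither displayed condition is needed.

\begin{rem}[Cross-fitting]
Take a fixed number $K\ge2$ of equal folds, and let Requirement~\ref{req} hold for the estimators fitted outside each fold. The proof of the expansion in \eqref{eq:main} applies to each fold with $N=n/K$. Averaging shows that the cross-fitted estimator equals $\Psi_0+n^{-1}\sum_{i\le n}\phi_0(O_i)+o_p(n^{-1/2})$. Weak convergence and regularity follow by the same arguments with $N=n$. The two-fold statement of \citet[Theorem~3]{wsmg} obtains $\|b\|=o_p(1)$ from uniform consistency of $\wh m$. This remains available, since $\|b\|\le L\sup_w|\wh m(w)-m_0(w)|+O_p(n^{-1/2})$.
\end{rem}

\section{Discussion}\label{sec:discussion}

The simplification comes from measuring each part of the error in the norm that suits it: $L^2$ for the centered part and $L^1$ for the quadratic part. The resulting inequality \eqref{eq:finite} holds for every sample size, and its constants depend only on $\kappa_k,\kappa_l,L,L_2$ and $\sigma$. We have not revisited the other results of \citet{wsmg}, which concern the bootstrap, variance estimation, rates for kernel ridge regression, and the EIF when $X$ is not a function of $W$.

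\appendix

\section{Guide to appendix}

Appendix~\ref{app:background} states the three textbook results we use. Appendix~\ref{app:eif} proves Theorem~\ref{thm:eif}, and Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. A reader interested only in the main theorem can skip Appendix~\ref{app:eif}.

\section{Notation and background}\label{app:background}

\textbf{Paths.}
Let $L^2_0(P_0)$ be the space of centered, square-integrable real functions. A path has score $s\in L^2_0(P_0)$ if its densities $p_t$ with respect to a measure $\lambda$ satisfy
\begin{equation}\label{eq:qmd}
 g_t:=t^{-1}(\sqrt{p_t}-\sqrt{p_0})\longrightarrow g:=\tfrac12s\sqrt{p_0}\quad\text{in }L^2(\lambda)\text{ as }t\downarrow0 .
\end{equation}
All our limits can be checked along sequences, so the existence of $\lambda$ is no restriction. A two-sided submodel is treated as two paths. The tangent space is the closed span of the scores. When it equals $L^2_0(P_0)$, a centered, square-integrable $\phi_0$ that satisfies \eqref{eq:derivative} along all paths is the EIF in the sense of \citet{lc}.

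\textbf{Limit theorems.}
The following can be found in \citet[Sections~1.8 and~3.10]{vw}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item \emph{Central limit theorem.} If $U_i$ are i.i.d., centered and square integrable in a separable Hilbert space, then $N^{-1/2}\sum_{i\le N}U_i$ converges weakly to a tight centered Gaussian element with the covariance of $U_1$.
\item \emph{Local asymptotic normality.} For a path with score $s$ and $\sqrt n\,t_n\to c<\infty$, the sequence $P_{t_n}^n$ is contiguous to $P_0^n$, and under $P_0^n$,
\[
 \Lambda_n:=\log\frac{dP_{t_n}^n}{dP_0^n}=\frac c{\sqrt n}\sum_{i\le n}s(O_i)-\frac{c^2}2P_0s^2+o_p(1).
\]
\item \emph{Le Cam's third lemma.} In the setting of (F2), let $T_n$ be statistics with values in a metric space, and suppose $(T_n,\Lambda_n)\tod(T,\Lambda)$ under $P_0^n$. Then under $P_{t_n}^n$, $T_n$ converges weakly to the law $B\mapsto\E[1_B(T)e^\Lambda]$.
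\end{enumerate}

\section{Efficient influence function of the cross-covariance operator}\label{app:eif}

If the tangent slope $J$ is replaced by a secant slope, the first-order expansion of $\Psi$ becomes exact. Let $P|Y|^2<\infty$, and fix everywhere-defined versions of all conditional means. Set
\begin{gather*}
 \delta_P=m_P(W)-m_0(W),\qquad S_P=\int_0^1D\varphi_l(\xi-u\delta_P)\,du,\qquad \bar v_P=\E_P[S_P\mid W],\\
 f_P=\{\varphi_k(X)-\mu_{X,P}\}\otimes\{\varphi_l(\xi)-\mu_{\xi,0}-\bar v_P\xi\}.
\end{gather*}
Choose $\bar v_P$ with $\|\bar v_P\|\le L$ everywhere. Then $\|f_P\|\le F:=2\kappa_k(2\kappa_l+L|\xi|)$, where $F\in L^2(P_0)$. Note that $f_{P_0}=A\otimes M$.

\begin{lemma}[Secant identity]\label{lem:secant}
We have $\Psi(P)-\Psi_0=(P-P_0)f_P$ and $\|f_P\|_{L^2(P)}\le2\kappa_k(4\kappa_l+L\|Y\|_{L^2(P)})$.
\end{lemma}

\begin{proof}
Since $\xi=\xi_P+\delta_P$ and $S_P\delta_P=\varphi_l(\xi)-\varphi_l(\xi_P)$,
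\[
 \bar v_P\xi=\bar v_P\xi_P+\E_P[\varphi_l(\xi)-\varphi_l(\xi_P)\mid W]\qquad P\text{-a.s.}
\]
This gives the norm bound, because $P|\xi_P|^2\le P|Y|^2$. It also shows that under $P$, the second factor of $f_P$ has conditional mean $\E_P[\varphi_l(\xi_P)\mid W]-\mu_{\xi,0}$. Under $P_0$, that factor has conditional mean $\E_0[\varphi_l(\xi)\mid W]-\mu_{\xi,0}$. The first factor is a function of $W$, and a covariance needs only one of its factors to be centered. Hence $Pf_P=\Psi(P)$ and $P_0f_P=\Psi_0$.
\end{proof}

\begin{lemma}[Continuity of conditional means]\label{lem:continuity}
Let $T$ take values in a separable Hilbert space and be square integrable under $P$ and $P_0$. Let $\tau$ be the total variation distance between $P$ and $P_0$, and let $\Delta=\E_P[T\mid W]-\E_0[T\mid W]$. For every $\varepsilon>0$,
\[
 P_0(\|\Delta\|>\varepsilon)\le\tau+\varepsilon^{-1}\sqrt\tau\,\big(\|T\|_{L^2(P)}+\|T\|_{L^2(P_0)}\big).
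\]
\end{lemma}

\begin{proof}
Let $Q$ be the measure with density $\min(p,p_0)$. Then $P-Q$ and $P_0-Q$ are positive measures of mass $\tau$. Put $\rho_P=T-\E_P[T\mid W]$ and $\omega=\Delta/\|\Delta\|$, with $0/0=0$. As $\omega$ is a function of $W$, we have $P\langle\omega,\rho_P\rangle=P_0\langle\omega,\rho_0\rangle=0$. Therefore
\[
 Q\|\Delta\|=Q\langle\omega,\rho_0-\rho_P\rangle=(P-Q)\langle\omega,\rho_P\rangle-(P_0-Q)\langle\omega,\rho_0\rangle .
\]
By Cauchy--Schwarz, this is at most $\sqrt\tau(\|T\|_{L^2(P)}+\|T\|_{L^2(P_0)})$. Markov's inequality under $Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
Write a subscript $t$ for $P_t$. By \eqref{eq:qmd}, $P_t\to P_0$ in total variation, so $\mu_{X,t}\to\mu_{X,0}$. Lemma~\ref{lem:continuity} with $T=Y$ gives $\delta_t\to0$ in $P_0$-probability. Since $D\varphi_l$ is bounded and continuous, $S_t\to J$ in $L^1(P_0)$, and so $\E_0[S_t\mid W]\to v_0$ in $L^1(P_0)$. Lemma~\ref{lem:continuity} with $T=S_t$ now gives $\bar v_t\to v_0$ in $P_0$-probability. By domination, $f_t\to A\otimes M$ in $L^2(P_0)$.

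We finish with the classical truncation argument for differentiating an expectation \citep{ih,bkrw}. By Lemma~\ref{lem:secant},
\[
 \frac{\Psi(P_t)-\Psi_0}t=2\int f_t\sqrt{p_0}\,g_t\,d\lambda+t\int f_t\,g_t^2\,d\lambda .
\]
By Cauchy--Schwarz, the first term tends to $P_0\{(A\otimes M)s\}=P_0(\phi_0s)$. Split the second integral according to the sets $B_t=\{F>t^{-1/2}\}$, which decrease to the empty set. Since $t^2g_t^2\le p_t+p_0$, the second term has norm at most
\[
 \sqrt t\int g_t^2\,d\lambda+\big\{(P_t+P_0)\|f_t\|^2\big\}^{1/2}\Big(\int_{B_t}g_t^2\,d\lambda\Big)^{1/2}.
\]
The expression in braces stays bounded, by Lemma~\ref{lem:secant} and $\|f_t\|\le F$. Since $g_t\to g$ in $L^2(\lambda)$, both summands tend to zero.
\end{proof}

\begin{rem}[Paths must be restricted]\label{rem:paths}
The usual contamination example for a mean applies here. Let $X=W$ be uniform on $\{0,1\}$, and let $Y$ be an independent standard normal variable, so that $\Psi_0=0$. Take $k(x,x')=xx'$ and a Gaussian kernel $l$. Obtain $P_t$ by adding $t^{-3}W$ to $Y$, independently with probability $t^3$. Then $\int(\sqrt{p_t}-\sqrt{p_0})^2\,d\lambda\le2t^3$, so this path has score zero. However, $m_t(w)=w$, and
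\[
 \Psi(P_t)\longrightarrow\tfrac14\E_0[\varphi_l(Y-1)-\varphi_l(Y)].
\]
The limit is nonzero, since its value at the origin is negative. Thus the regular submodels in Theorem~1 of \citet{wsmg} must be understood to exclude such paths. Their Theorem~2 is unaffected, as it assumes \eqref{eq:derivative}.
\end{rem}

\section{Asymptotic linearity of the one-step estimator}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The identity.}
Condition on the data in $I_2$. We may suppose that $\|\delta\|_2$ and $\|\gamma\|_2$ are finite, since this holds with probability tending to one. By Assumption~\ref{a:second},
\[
 \varphi_l(\xi-\delta)=\varphi_l(\xi)-J\delta+r,\qquad\|r\|\le\tfrac12L_2|\delta|^2 .
\]
Substituting $\wh\xi=\xi-\delta$ and $\wh v(W)=v_0+\gamma$ gives
\[
 \wh A=A-a,\qquad \wh M=(M-b)-\{(J-v_0)\delta+\gamma\xi\}+(r+\gamma\delta).
\]
Multiplying out, we obtain $\wh A\otimes\wh M=A\otimes M-Z+R$, where
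\begin{equation}\label{eq:identity}
\begin{aligned}
 Z&=\wh A\otimes\{(J-v_0)\delta+\gamma\xi\}+a\otimes M+A\otimes b,\\
 R&=\wh A\otimes(r+\gamma\delta)+a\otimes b .
\end{aligned}
\end{equation}

\textbf{Linearity and weak convergence.}
We have $\|A\|,\|\wh A\|\le2\kappa_k$ and $\|J-v_0\|\le2L$. Conditioning on $W$ gives $\|\gamma\xi\|_2\le\sigma\|\gamma\|_2$. The triangle and Cauchy--Schwarz inequalities therefore yield
\begin{align*}
 \|Z\|_2&\le2\kappa_k\big(2L\|\delta\|_2+\sigma\|\gamma\|_2+\|b\|\big)+(2\kappa_l+L\sigma)\|a\|=o_p(1),\\
 \|R\|_1&\le\kappa_kL_2\|\delta\|_2^2+2\kappa_k\|\delta\|_2\|\gamma\|_2+\|a\|\,\|b\|=o_p(N^{-1/2}),
\end{align*}
where the orders follow from Requirement~\ref{req} and $\E\|a\|^2\le\kappa_k^2/N$.

Since $\wh A,\delta,\gamma$ are functions of $W$ and $a,b$ are constants, \eqref{eq:centered} gives $P_0Z=0$. The observations in $I_1$ are i.i.d.\ and independent of $I_2$, so $\E[\|\mathbb P_NZ\|^2\mid I_2]=\|Z\|_2^2/N$. As $\wh\Psi_n-\Psi_0-\mathbb P_N\phi_0=\mathbb P_N(R-Z)$, we conclude that
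\begin{equation}\label{eq:finite}
 \E\Big[\sqrt N\,\big\|\wh\Psi_n-\Psi_0-\mathbb P_N\phi_0\big\|\Bigm|I_2\Big]\le\|Z\|_2+\sqrt N\,\|R\|_1=o_p(1).
\end{equation}
The conditional Markov inequality and bounded convergence give the expansion in \eqref{eq:main}. The weak limit follows from (F1).

\textbf{Regularity.}
This step is standard \citep[compare][Section~25.3]{vdv}. Take a path with score $s$ that satisfies \eqref{eq:derivative}. Passing to subsequences, assume that $\sqrt n\,t_n$ converges, and put
\[
 \theta=\lim\sqrt N\,t_nP_0(\phi_0s)=\lim\sqrt N\{\Psi(P_{t_n})-\Psi_0\}.
\]
Let $T_n=\sqrt N(\wh\Psi_n-\Psi_0)$. Use \eqref{eq:main} and (F2), and apply (F1) to $(\phi_0,s)$ on each fold. Under $P_0^n$, the pair $(T_n,\Lambda_n)$ then converges to a jointly Gaussian pair $(\mathbb H,\Lambda)$ with $\E e^\Lambda=1$ and $\operatorname{Cov}(\langle\mathbb H,h\rangle,\Lambda)=\langle\theta,h\rangle$. By (F3), under $P_{t_n}^n$ the sequence $T_n$ has a weak limit with characteristic functional
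\[
 \E e^{i\langle\mathbb H,h\rangle+\Lambda}=e^{i\langle\theta,h\rangle}\,\E e^{i\langle\mathbb H,h\rangle}.
\]
That limit is the law of $\mathbb H+\theta$. Subtracting $\sqrt N\{\Psi(P_{t_n})-\Psi_0\}$ proves regularity.
\end{proof}

\begin{rem}[The estimated summand need not converge in $L^2$]
Let $X=W$ be uniform on $(0,1)$, and let $Y$ be an independent standard normal variable. Take $k(x,x')=xx'$ and a Gaussian kernel $l$. Set $\delta=n^{-1}W^{-1/3}$ and $\gamma=\delta h$ for a unit vector $h\in\cH_l$. All hypotheses of Theorem~\ref{thm:main} hold. In \eqref{eq:identity}, the term
\[
 \wh A\otimes\gamma\delta=n^{-2}(W-\wh\mu_X)W^{-2/3}h
\]
is not square integrable. Every other term is, because $\|r\|\le2L|\delta|$. Hence $\|\wh A\otimes\wh M-A\otimes M\|_2=\infty$ for every $n$, although \eqref{eq:main} holds.
\end{rem}

\end{document}
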